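# Sparse Basis Selection Without Concavity: Majorization, Exponential Decay, and Dense Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

*Concave diversity measures select basic solutions of an underdetermined linear system, but many measures that respect majorization are not concave. We ask what strict Schur-concavity alone forces on a global minimizer subject to $m$ equations. It does not force sparsity. With two equations the unique minimizer can have arbitrarily many nonzero entries, and this happens for every standard $\ell_1$ approximation-space quasi-norm with exponent $1<q<\infty$. It does force exponential decay. For $k\ge2$, the $\ell_1$ error of best $k$-term approximation is at most $1-1/m$ times the $(k-1)$-term error, whatever the number of unknowns, and this factor is optimal. For monotone measures and $m\ge2$, the worst relative $k$-term error lies between $4^{-k/(m-1)}$ and $e^{-k/m}$, and it equals $2^{-k}$ when $m=2$. For every vector without zero entries, we also determine within a factor of three how many equations such a measure needs in order to select it.*

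**Keywords:** Sparse Basis Selection; Diversity Measures; Majorization; Schur-Concavity; Best $k$-Term Approximation; Basic Solutions.

# 1 INTRODUCTION

One way to choose a few columns of an $m\times n$ dictionary $A$ that represent a signal $b$ is to minimize a diversity measure $d$ over the solution set $LV(A,b)$ of

$$Ax=b. \tag{1}$$

Kreutz-Delgado and Rao [11] proposed that $d$ should be sign and permutation invariant and Schur-concave on the positive orthant, so that it respects the Lorenz order. To obtain sparse solutions they assumed in addition that $d$ is concave there. A minimum, if attained, is then attained at a basic solution, which has at most $m$ nonzero entries [11, Theorem 8].

This leaves a question between the two hypotheses: *what does the Lorenz order by itself say about the selected solution?* Schur-concavity compares a vector only with its averages, and the null space of $A$ need not contain any averaging direction. It is therefore not evident that a minimizer has any structure that is independent of $n$.

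Earlier work approaches the question from several sides. Hurley and Rickard [8] use the Lorenz order, in the form of the Robin Hood axiom, to compare sparsity measures. Gribonval and Nielsen [4] show that sufficiently sparse representations minimize a whole class of separable measures at once. He et al. [5] study recovery with normalized entropies. Hwang and Rothblum [9] identify Schur-convexity with quasi-convexity along the directions $\mathbf e_i-\mathbf e_j$, which gives optimal vertices on polytopes with those edge directions. Kim, Tawarmalani and Richard [10] use the Lorenz-maximal points of permutation invariant polytopes to compute envelopes of Schur-concave functions. For general linear constraints, Lavi [12, Theorem 3.2] bounds the largest weight attainable in a representation of a centroid, which concerns one point of the Lorenz curve. Geometric laws also occur in Li's majorization bound for couplings with prescribed marginals [13]. We know of no earlier bound on the whole Lorenz curve of a minimizer under (1) that assumes Schur-concavity alone.

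Our answer has three parts, all of which concern global minimizers of strictly Schur-concave measures. First, the sorted entries of a minimizer decay exponentially on the scale $m$, and at most $m$ of them repeat an earlier magnitude. Second, up to constant factors these are the only restrictions: a vector that obeys them is the unique minimizer of some monotone measure under $O(m)$ equations. In particular, two equations can select a vector of arbitrarily large support. Third, dense minimizers are not peculiar to measures designed for the purpose. They occur, stably under perturbation of the data, for the quasi-norms of nonlinear approximation theory.

Section 2 fixes the definitions. Section 3 proves the restrictions and Section 4 gives their converse. Section 5 treats approximation-space measures and the 1-normalized and 2-normalized measures of [11]. Section 6 concludes. The two longer proofs are in the appendix.

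# 2 MAJORIZATION AND COMPRESSIBILITY

We write $x[i]$ or $x_i$ for a component of $x$, and $x(B)=\sum_{i\in B}x[i]$ for the *mass* of an index set $B$. The decreasing rearrangement of $|x|$ is $|x|_{\lfloor1\rfloor}\ge\cdots\ge|x|_{\lfloor n\rfloor}$. No assumption is made on the rank of $A$. Background on majorization is in [14].

## 2.1 Admissible Measures

The $\ell_1$ error of best $k$-term approximation is

$$\sigma_k(x)=\sum_{i>k}|x|_{\lfloor i\rfloor}=\min_{|I|\le k}\ \sum_{i\notin I}|x[i]|,\qquad k\ge0 .$$

We write $y\trianglelefteq x$ if $\sigma_k(y)\le\sigma_k(x)$ for all $k\ge0$. When $\|y\|_1=\|x\|_1$, this says exactly that $|y|$ majorizes $|x|$.

**Definition 1** (Admissible Measure) *A sign and permutation invariant function $d:\mathsf R^n\to\mathsf R$ is* admissible *if it is strictly Schur-concave on the positive orthant. That is, $d(y)<d(x)$ whenever $y\trianglelefteq x$, $\|y\|_1=\|x\|_1$, and $\sigma_k(y)<\sigma_k(x)$ for some $k$. It is* monotone *if $|y|\le|x|$ implies $d(y)\le d(x)$.*

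An example of a monotone admissible measure is $G(x)=\sum_{k\ge0}\sigma_k(x)$.

For a monotone admissible $d$, equality of the norms is unnecessary:

$$y\trianglelefteq x\ \text{ and }\ \sigma_k(y)<\sigma_k(x)\text{ for some }k\ge1\quad\Longrightarrow\quad d(y)<d(x). \tag{2}$$

To see this, increase the largest magnitude of $y$ by $\|x\|_1-\|y\|_1$. This leaves $\sigma_k(y)$ unchanged for $k\ge1$ and does not decrease $d(y)$.

## 2.2 Undominated Solutions

The following lemma reduces the construction of a measure to a statement about the order $\trianglelefteq$.

**Lemma 1** *Let $S\subset\mathsf R^n$ be a finite union of closed polyhedra, and let $x\in S$ have no zero entries. Suppose that $y\in S$ and $y\trianglelefteq x$ imply $y=x$. Then $x$ is the unique minimizer on $S$ of a monotone admissible measure that is continuous, piecewise linear and positively homogeneous.*

**Proof.** Let $\phi(y)=\max_{0\le k<n}\sigma_k(y)/\sigma_k(x)$. Then $\phi(x)=1$, and $\phi>1$ on $S\setminus\{x\}$. We claim that there is $c>0$ with

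$$\phi(y)-1\ge c\,\|y-x\|_1,\qquad y\in S .$$

Near $x$ this holds because $S-x$ agrees locally with a closed cone, and $\phi(x+h)-1$ is locally positively homogeneous in $h$. For large $y$ it follows from $\phi(y)\ge\|y\|_1/\|x\|_1$. On the rest of $S$ it follows by compactness. Since $G$ is $n$-Lipschitz for the 1-norm, $d=\phi+\epsilon G$ has the required properties for $0<\epsilon<c/n$. ■

# 3 WHAT SCHUR-CONCAVITY FORCES

In this section $A$ has $m$ rows and $x$ minimizes an admissible measure $d$ on $LV(A,b)$. By permuting columns and changing their signs, we may assume that the nonzero entries of $x$ are $x_1\ge\cdots\ge x_s>0$. Every competing solution constructed below vanishes off the support of $x$.

## 3.1 Exponential Decay

Replacing $x$ by a basic solution need not improve its Lorenz curve. However, a tail of $x$ that decays too slowly can be replaced by a vector with $m$ nonzero entries, and this does improve the curve.

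**Theorem 1** (Exponential Decay of Minimizers) *A minimizer $x$ of an admissible measure subject to $m$ equations satisfies $\sigma_1(x)\le\big(1-\frac1{m+1}\big)\|x\|_1$ and*

$$\sigma_k(x)\le\Big(1-\frac1m\Big)\,\sigma_{k-1}(x),\qquad k\ge2 . \tag{3}$$

*If the measure is monotone, then (3) also holds for $k=1$, so that $\sigma_k(x)\le(1-1/m)^k\|x\|_1$. In both cases (3) is strict when $x$ has at least $k+m$ nonzero entries.*

**Proof.** Inequality (3) says that $x_k\ge\sigma_{k-1}(x)/m$. This is clear if $s<k+m$, since $\sigma_{k-1}(x)$ then has at most $m$ nonzero terms. So let $s\ge k+m$, and suppose for a contradiction that

$$x_k\le\sigma_{k-1}(x)/m. \tag{4}$$

First let $k\ge2$. Consider the polytope of solutions $y\ge0$ that have the same sum as $x$ and agree with $x$ outside the positions $k-1,\dots,s$. Choose a vertex $y$ that maximizes $y[k-1]$. The free coordinates obey $m+1$ equations, so at most $m+1$ of them are nonzero. One of these is $y[k-1]\ge x_{k-1}>0$. Hence $u=(y[k],\dots,y[s])$ has at most $m$ nonzero entries, and $\|u\|_1\le\sigma_{k-1}(x)$. By (4), for every $j\ge0$,

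$$\sigma_{k-1+j}(y)\le\sigma_j(u)\le\Big(1-\frac jm\Big)_+\sigma_{k-1}(x)\le\big(\sigma_{k-1}(x)-jx_k\big)_+\le\sigma_{k-1+j}(x). \tag{5}$$

For $l\le k-2$ we have $\sigma_l(y)\le\sum_{i>l}y[i]=\sigma_l(x)$. Thus $y\trianglelefteq x$, and the two vectors have the same 1-norm. Moreover $y$ has at most $k-1+m<s$ nonzero entries, so $\sigma_{s-1}(y)=0<\sigma_{s-1}(x)$. Therefore $d(y)<d(x)$, a contradiction.

Now let $k=1$ and let $d$ be monotone. Take a basic solution $y=u$ of least sum among the nonnegative solutions carried by the support of $x$. Then (5) holds, and (2) gives the same contradiction.

For $k=1$ and general $d$, the claim is clear if $s\le m+1$. Otherwise take a vertex of the polytope of nonnegative solutions with the same sum as $x$, carried by the support of $x$. It has at most $m+1$ nonzero entries, and the argument applies with $m+1$ in place of $m$. ■

Some strictness is necessary, since constant functions are Schur-concave. If $d$ is merely Schur-concave and its minimizers form a nonempty compact set, the proof shows that Theorem 1 holds for a minimizer with the least value of $G$.

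## 3.2 Repeated Magnitudes

Let $\tau(x)$ be the number of nonzero entries of $x$ minus the number of distinct nonzero magnitudes among them.

**Theorem 2** (Few Repeated Magnitudes) *A minimizer $x$ of an admissible measure subject to $m$ equations satisfies $\tau(x)\le m$.*

**Proof.** Group the support of $x$ into classes of equal entries. The vectors carried by the support that sum to zero on every class form a space of dimension $\tau(x)$. If $\tau(x)>m$, this space contains some $h\ne0$ with $Ah=0$. For small $t>0$ the solution $y=x+th$ is nonnegative. Averaging $y$ over each class gives $x$, so $y$ majorizes $x$. It is not a permutation of $x$, because $\|y\|_2^2=\|x\|_2^2+t^2\|h\|_2^2$. Hence $d(y)<d(x)$, a contradiction. ■

# 4 WHAT SCHUR-CONCAVITY PERMITS

We now start from a vector $x_1\ge\cdots\ge x_n>0$ and construct equations under which it is selected. Other signs and orderings are obtained by changing the signs and the order of the columns.

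## 4.1 Merging Schemes

The equations are built from a nested family of partitions.

**Definition 2** (Merging Scheme) *Let $2\le m<n$. An* $m$-scheme *for $x$ is a sequence of partitions $\mathcal P_k$ of $\{k,\dots,n\}$, $1\le k\le n$, with the following properties.*

1. *For $k>n-m$, every block of $\mathcal P_k$ is a singleton.*
2. *For $k\le n-m$, $\mathcal P_k$ is obtained from $\mathcal P_{k+1}$ by uniting two blocks of total mass less than $x_k$ and adding the block $\{k\}$.*

Thus $\mathcal P_k$ has $m$ blocks for $k\le n-m+1$, and every block of $\mathcal P_k$ that is not a singleton has mass less than $x_k$.

**Theorem 3** (Schemes Give Unique Minimizers) *If $x$ has an $m$-scheme, there is a matrix $A$ with $m+\tau(x)$ rows such that*

$$Ay=Ax\quad\text{and}\quad y\trianglelefteq x\quad\Longrightarrow\quad y=x. \tag{6}$$

*One row of $A$ has all its entries in $[1,2]$. Consequently $x$ is the unique minimizer on $LV(A,Ax)$ of a continuous monotone admissible measure.*

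The last statement follows from (6) and Lemma 1. The construction is given in the appendix, and its idea is as follows. Once a competitor $y$ is known to be close to $x$ before position $k$, the equations nearly fix its mass on each block of $\mathcal P_k$. No later entry can then overtake $y[k]$, so the condition $\sigma_k(y)\le\sigma_k(x)$ yields a linear inequality. A single row with rapidly decreasing increments turns these inequalities, one after another, into approximate equalities. Each time an entry is fixed in this way, the row that fixed it becomes available to split a block.

## 4.2 The Number of Equations Needed to Select a Vector

For $n\ge2$, let $\mu(x)$ be the least number of equations for which $x$ is the unique minimizer of some monotone admissible measure. Put

$$\kappa(x)=\max_{1\le k\le n}\frac{\sigma_k(x)}{x_k}.$$

This quantity measures the number of entries per octave. Indeed, if $N$ is the largest number of entries of $x$ in an interval $(t/2,t]$, then $(N-1)/2\le\kappa(x)\le2N$.

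**Theorem 4** (Characterization of Selectable Vectors) *For every $x$ with $n\ge2$ entries, none of them zero,*

$$\max\{\kappa(x)+1,\ \tau(x)\}\ \le\ \mu(x)\ \le\ 2\kappa(x)+\tau(x)+2\ \le\ 3\mu(x).$$

*If the magnitudes are distinct, then $\mu(x)=2$ if and only if $x_k>\sigma_k(x)$ for all $k\le n-2$.*

**Proof.** Inequality (3) is equivalent to $\sigma_k(x)\le(m-1)x_k$. So the lower bound follows from Theorems 1 and 2, and it implies the last inequality.

For the upper bound, let $m=\max\{2,\lfloor2\kappa(x)\rfloor+1\}$. If $m\ge n$, take $A=I$. Otherwise, at each step unite the two lightest blocks, as in Huffman's procedure [7]. Their total mass is at most $2\sigma_k(x)/m<x_k$. This gives an $m$-scheme, and Theorem 3 applies.

Since $\kappa(x)>0$, we always have $\mu(x)\ge2$. If $\mu(x)=2$, the strict form of (3) gives $\sigma_k(x)<x_k$ for $k\le n-2$. Conversely, for $n>2$ these inequalities say that $\mathcal P_k=\{\{k\},\{k+1,\dots,n\}\}$ defines a 2-scheme. For $n=2$, take $A=I$. ■

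For example, two equations suffice to select $(1,\frac12,\frac14,\dots,2^{1-n})$ for every $n$. By contrast, selecting $(1,\dots,1)$ requires $n$ equations.

## 4.3 The Worst-Case Rate

Let $\Lambda(m,k)$ be the supremum of $\sigma_k(x)/\|x\|_1$ over all nonzero minimizers $x$ of monotone admissible measures subject to $m$ equations, with $n$ arbitrary. For $m\ge2$, let $\rho_m\in(0,1)$ be the root of

$$\rho^{\lfloor m/2\rfloor}+\rho^{\lceil m/2\rceil}=1. \tag{7}$$

Then $\rho_m=4^{-1/m}$ for even $m$, and $\rho_m\ge4^{-1/(m-1)}$ for all $m\ge2$.

**Theorem 5** (Sharpness of the Decay) *Let $m\ge2$ and $k\ge1$.*

*(a) The factor $1-1/m$ in (3) cannot be lowered, even for monotone measures and unique minimizers of arbitrarily large support.*

*(b) $\rho_m^{\,k}\le\Lambda(m,k)\le(1-1/m)^k$. In particular, $\Lambda(2,k)=2^{-k}$.*

**Proof.** (a) Build $x$ from three consecutive groups. The last group has at least $m$ entries and total mass 1. The middle group consists of $m-1$ distinct numbers in $(1,1+\eta)$. The first group has $k-1$ entries. In the first and last groups, let each entry exceed the sum of all later entries.

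At an index in the first or last group, any two blocks may be united. At each of the $m-1$ middle indices, unite two blocks contained in the last group. This is possible because the last group initially contains $m$ blocks. Thus $x$ has an $m$-scheme, and $\tau(x)=0$. Since $\sigma_k(x)/\sigma_{k-1}(x)\ge1-(1+\eta)/m$, the claim follows from Theorem 3 on letting $\eta\to0$.

(b) The upper bound is Theorem 1. For the lower bound, put $r=\lfloor m/2\rfloor$, $r'=\lceil m/2\rceil$, $\rho=\rho_m$ and $x_i=\rho^i$ for $i\le n$. For $l\le n-m+1$, let $\mathcal P_l$ consist of the singletons $\{l\},\dots,\{l+r-1\}$ and the residue classes modulo $r'$ in $\{l+r,\dots,n\}$.

For $l=n-m+1$ all these blocks are singletons. To pass from $\mathcal P_{l+1}$ to $\mathcal P_l$, one unites $\{l+r\}$ with the class of $l+r+r'$. By (7), the resulting block has mass less than

$$\frac{\rho^{\,l+r}}{1-\rho^{r'}}=\rho^{\,l}=x_l .$$

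So $x$ has an $m$-scheme and is selected by $m$ equations. Finally, $\sigma_k(x)/\|x\|_1\to\rho^k$ as $n\to\infty$. ■

For a monotone admissible measure, then, $\lceil m\log(1/\epsilon)\rceil$ terms always approximate a minimizer to relative error $\epsilon$. In the worst case at least $(m-1)\log(1/\epsilon)/\log4$ terms are needed.

# 5 PARTICULAR CLASSES OF MEASURES

## 5.1 Approximation-Space Measures

The measure in Lemma 1 depends on the vector to be selected. We now fix the measure in advance. Given weights $\omega_k>0$ and an exponent $0<q<\infty$, let

$$d_{\omega,q}(x)=\sum_{k\ge0}\omega_k\,\sigma_k(x)^q .$$

This measure is monotone and admissible. For $\omega_k=(k+1)^{\alpha q-1}$ with $\alpha>0$, its $q$-th root is the standard quasi-norm of the approximation space $\mathcal A^\alpha_q$ for $k$-term approximation in $\ell_1$ [3].

**Theorem 6** (A Threshold at $q=1$) *Fix any positive weights $\omega_k$.*

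*(a) If $q\le1$, the minimum of $d_{\omega,q}$ subject to a consistent system (1) is attained at a basic solution.*

*(b) If $q>1$, then for every $n\ge2$ there is a $2\times n$ system on which $d_{\omega,q}$ has a unique minimizer, and this minimizer has no zero entries. For every sufficiently close system, all minimizers also have no zero entries.*

**Proof.** On each orthant, $\sigma_k$ is a minimum of linear functions. For $q\le1$ the measure is therefore concave on each orthant. It is also continuous and coercive, so (a) follows from [11, Theorem 8]. Part (b) is proved in the appendix by adding one column at a time. ■

## 5.2 1-Normalized Measures

A Schur-concave function of $|x|/\|x\|_1$ is Schur-concave in $|x|$ and scale invariant (cf. [11, Theorem 3]). Scale invariance absorbs one equation, which moves the onset of dense minimizers from two equations to three.

**Theorem 7** (Scale Invariant Measures) *Let $m\ge2$.*

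*(a) Let $b\neq0$, and let $d$ be admissible, scale invariant, and continuous away from the origin. Every minimizer subject to $m$ equations satisfies*

$$\sigma_k(x)\le\Big(1-\frac1{m-1}\Big)\sigma_{k-1}(x),\qquad k\ge2.$$

*In particular, it has at most two nonzero entries when $m=2$.*

*(b) If $x$ has distinct entries and an $m$-scheme, then $(3\|x\|_1,x)$ is the unique minimizer of such a measure subject to $m+1$ equations. Hence three equations can select vectors of arbitrarily large support.*

**Proof.** (a) The subspace $V=\{y:Ay\in\mathsf Rb\}$ is defined by $m-1$ equations. The nonzero multiples of solutions of (1) are dense in $V$, so $x$ minimizes $d$ on $V\setminus\{0\}$. For $k\ge2$, the competitors in the proof of Theorem 1 have the same 1-norm as $x$. That proof therefore applies to the equations of $V$.

(b) Let $\|x\|_1=1$ and $\tilde x=(3,x)$. Take $A$ from Theorem 3, and let $w$ be its row with entries in $[1,2]$. We use the equations $y_0=3$ and $Ay=Ax$ for $\tilde y=(y_0,y)$. Each solution has a positive multiple in

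$$S=\{(3t,y):\ t\ge0,\ Ay=tAx,\ 3t+\|y\|_1=4\},$$

and distinct solutions give distinct points of $S$.

Suppose that $\tilde y=(3t,y)\in S$ and $\tilde y\trianglelefteq\tilde x$. Then one entry of $\tilde y$ has magnitude at least 3, and the other magnitudes total at most 1. If the large entry belongs to $y$, then $t\le1/3$ and $|w^Ty|\ge3-2=1$. This contradicts $w^Ty=t\,w^Tx\le2/3$. Hence the large entry is $3t$, so $t\ge1$, and for all $k\ge0$,

$$\sigma_k(y/t)\le\sigma_k(y)=\sigma_{k+1}(\tilde y)\le\sigma_{k+1}(\tilde x)=\sigma_k(x).$$

By (6), $y=tx$, and the normalization forces $t=1$. Lemma 1 now gives a homogeneous measure $d$ whose unique minimizer on $S$ is $\tilde x$. The measure $d(\tilde y)/\|\tilde y\|_1$ has the required properties. ■

## 5.3 2-Normalized Measures

The entropy of Coifman and Wickerhauser [2] respects the Lorenz order of the energies $x^2/\|x\|_2^2$ rather than that of the magnitudes. In [11] its minimizers are described as concentrated but not fully sparse. For measures that respect this order, the guaranteed decay is only polynomial.

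**Theorem 8** (Polynomial Decay Under 2-Normalization) *Let $b\ne0$ and $d(x)=\phi(x^2/\|x\|_2^2)$, where $\phi$ is continuous and strictly Schur-concave on the simplex. Every minimizer subject to $m$ equations satisfies*

$$\sum_{i>k}|x|_{\lfloor i\rfloor}^2\le\frac{m-1}{k}\,\|x\|_2^2,\qquad k\ge1 .$$

*For each $k$ there is an example with $m=2$ in which the left side exceeds $\|x\|_2^2/(4k)$.*

**Proof.** As before, $x$ minimizes $d$ on $V\setminus\{0\}$. We may assume $m\le k<n$. The vectors of $V$ carried by the first $k$ coordinates form a space of dimension at least $k-m+1$. The orthogonal projector onto this space has trace at least $k-m+1$, so one of its diagonal entries is at least $1-(m-1)/k$. The corresponding column $y\in V$ has at most $k$ nonzero entries, and one of them carries at least the fraction $1-(m-1)/k$ of its energy. If the inequality failed, this fraction would exceed the fraction carried by the $k$ largest entries of $x$. The normalized energies of $y$ would then strictly majorize those of $x$, a contradiction.

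For the example, take $n=2k$, the equations $\mathbf 1^Tx=0$ and $x[1]=1$, and $\phi=\sigma_1+\epsilon G$. Here $V=\mathbf 1^\perp$. On the unit sphere of $V$, the largest squared entry is maximal exactly at the normalized permutations of $\pm(n-1,-1,\dots,-1)$. (These vectors also appear as extremals in the entropy inequalities of [6].) As $\epsilon\to0$, the minimizers of $d$ on the sphere approach these points. For small $\epsilon$ they can therefore be rescaled to satisfy $x[1]=1$. Their relative tail energy tends to $k/(n(n-1))=1/(4k-2)$. ■

## 5.4 Discussion

Theorem 5 places the worst-case decay between $e^{-k/m}$ and roughly $4^{-k/m}$. We have not closed this gap for $m\ge3$. No merging scheme produces a slower geometric decay, as the following counting argument, adapted from de Bruijn and Erdős [1], shows.

Let $n\ge2m$. Passing from $\mathcal P_1$ to $\mathcal P_{1+j}$ removes $j$ singletons and splits $j$ blocks. So all but at most $2j$ blocks of $\mathcal P_1$ survive intact, and the survivors have mass at most $x_{1+j}$. The $(2j+1)$-th heaviest block of $\mathcal P_1$ therefore has mass at most $x_{1+j}$, and

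$$\|x\|_1\le\sum_{l=0}^{m-1}x_{1+\lfloor l/2\rfloor}.$$

For $x_i=\rho^i$ and $n\to\infty$, this gives $\rho\le\rho_m$. We conjecture that $\log4$ is the correct constant in the exponent for general systems as $m\to\infty$.

The dictionaries constructed here have nearly parallel columns. Our results do not say how large the support of a minimizer can be for a typical random dictionary.

# 6 CONCLUSIONS

Strict Schur-concavity and concavity give different guarantees in basis selection. Concavity yields a basic solution. Strict Schur-concavity yields a solution with $O(m)$ entries per octave and at most $m$ repeated magnitudes. Up to constant factors, it guarantees nothing more. The support can be unbounded with two equations, or with three if the measure is scale invariant, and the standard approximation-space quasi-norms show this behavior whenever $1<q<\infty$. The normalization also matters: ordering magnitudes gives exponential decay, whereas ordering energies guarantees only a tail of order $1/k$.

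# APPENDIX

**Proof of Theorem 3.** Normalize $\|x\|_1=1$. Let $\gamma>0$ be the least of the following numbers:

- the differences $x_k-x(B)$, where $B$ is a non-singleton block of some $\mathcal P_k$;
- the positive differences $x_i-x_j$.

Fix $0<\epsilon<\gamma/(4n)$, and put $\eta=2n\epsilon<\gamma/2$.

*Step 1: rows that control the blocks.* For $B\in\mathcal P_k$ we define a vector $f_{k,B}$ indexed by $\{k,\dots,n\}$. For $k>n-m$ these are the unit vectors. For $k\le n-m$, let $B'$ and $B''$ be the blocks of $\mathcal P_{k+1}$ that are united. Extend the vectors $f_{k+1,C}$ by zero in position $k$, and set

$$f_{k,\{k\}}=\mathbf e_k+\epsilon f_{k+1,B'},\qquad f_{k,B'\cup B''}=(1-\epsilon)f_{k+1,B'}+f_{k+1,B''}.$$

For the remaining blocks, set $f_{k,C}=f_{k+1,C}$.

By downward induction on $k$, the vectors $f_{k,B}$ are nonnegative, their sum over $B\in\mathcal P_k$ is $\mathbf 1$, and $f_{k,B}[i]\ge(1-\epsilon)^{n-k}$ for $i\in B$. Hence $f_{k,B}$ differs from the indicator of $B$ by at most $n\epsilon$ in each entry. Also, because $\epsilon\ne0$, the restrictions of the $f_{k,B}$ to $\{k+1,\dots,n\}$ span all the $f_{k+1,C}$.

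Let $W$ be the span of the $m$ vectors $f_{1,B}$. It contains $\mathbf 1$, and its restriction to $\{k,\dots,n\}$ contains every $f_{k,B}$. Therefore

$$h\perp W,\quad \|h\|_1\le2,\quad h[i]=0\ \text{ for } i<k\quad\Longrightarrow\quad|h(B)|\le\eta\ \text{ for all }B\in\mathcal P_k. \tag{8}$$

*Step 2: the matrix.* Choose $g_2,\dots,g_m$ that span $W$ together with $\mathbf 1$. For $0<\delta\le1/2$, put

$$w_\delta[i]=1+\delta+\cdots+\delta^{i-1}\in[1,2].$$

Let $A_\delta$ have the rows $w_\delta,g_2,\dots,g_m$, together with the $\tau(x)$ rows $\mathbf e_i-\mathbf e_{i+1}$ for which $x_i=x_{i+1}$. Writing $D_k(h)=\sum_{i\ge k}h[i]$, we have

$$w_\delta^Th=\sum_{k=1}^n\delta^{k-1}D_k(h). \tag{9}$$

We show that $A_\delta$ satisfies (6) for all small $\delta$. If not, then along a sequence $\delta\to0$ there are vectors $y_\delta\ne x$ with $A_\delta y_\delta=A_\delta x$ and $y_\delta\trianglelefteq x$. Since $\|y_\delta\|_1\le1$, we may assume that $y_\delta\to y$.

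Put $h_\delta=y_\delta-x$ and $h=y-x$. Both have 1-norm at most 2. Since $w_\delta\to\mathbf 1$, we have $h\perp W$. In particular $\mathbf 1^Ty=1\ge\|y\|_1$, so $y\ge0$.

*Step 3: the tail sums.* We prove by induction on $k$ that

$$D_k(h_\delta)\le0\quad\text{for all sufficiently small }\delta\text{ in the sequence}. \tag{10}$$

For $k=1$ this follows from $\|y_\delta\|_1\le1$. Assume (10) for the indices $1,\dots,k$, where $k<n$. The sum in (9) vanishes at $h_\delta$, and its first $k$ terms are nonpositive. Hence, for $j\le k$,

$$\delta^{j-1}|D_j(h_\delta)|\le\sum_{l>k}\delta^{l-1}|D_l(h_\delta)|\le2n\delta^k .$$

Letting $\delta\to0$ gives $D_1(h)=\cdots=D_k(h)=0$. So $h[i]=0$ for $i<k$, and (8) applies.

Take $i\le k<j$, and let $B$ be the block of $\mathcal P_k$ that contains $j$. Since $\{k\}$ is a block and $y\ge0$, (8) gives

$$y[i]\ge x_i-\eta,\qquad 0\le y[j]\le y(B)\le x(B)+\eta .$$

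By the definition of $\gamma$ there are two cases.

- If $x(B)\le x_i-\gamma$, then $y[j]<y[i]$. So $|y_\delta[j]|<|y_\delta[i]|$ for small $\delta$.
- Otherwise $B=\{j\}$ and $x_j=x_i$. The last $\tau(x)$ rows then give $y_\delta[j]=y_\delta[i]$.

Thus, for small $\delta$, the first $k$ entries of $y_\delta$ are $k$ entries of largest magnitude. Consequently

$$\sum_{j>k}y_\delta[j]\le\sum_{j>k}|y_\delta[j]|=\sigma_k(y_\delta)\le\sigma_k(x)=\sum_{j>k}x_j,$$

which is (10) for $k+1$.

For small $\delta$, all the terms of (9) at $h_\delta$ are now nonpositive, and their sum is zero. Hence every $D_k(h_\delta)$ vanishes and $y_\delta=x$. This is a contradiction. ■

**Proof of Theorem 6(b).** Write $d=d_{\omega,q}$. We show by induction on $n$ that there is a $2\times n$ system of rank two whose unique minimizer satisfies $x_1>\cdots>x_n>0$. For $n=2$, take $A=I$ and $b=(2,1)^T$.

Given such a system in dimension $n$, define on $\mathsf R^{n+1}$

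$$\Phi(y)=\sum_{k=0}^{n}\omega_k\Big|\sum_{i>k}y[i]\Big|^q .$$

Since $q>1$, the function $\Phi$ is strictly convex, coercive and continuously differentiable. Let $x'=(x,0)$. Near $x'$ the magnitudes of $y$ are in decreasing order, so

$$d(y)\ge\Phi(y)\ \text{ near }x',\quad\text{with equality if }y[n+1]\ge0. \tag{11}$$

The gradient of $\Phi$ at $x'$ has entries $\sum_{k<i}q\,\omega_k\,\sigma_k(x)^{q-1}$. Because $\sigma_n(x)=0$, it has the form $\tilde w=(w,w[n])$, where $w=\nabla d(x)\ne0$. By the Lagrange condition at $x$, the vector $w$ lies in the row space of $A$. After row operations, we may assume that it is the first row.

Append to $A$ the column $a_n+(t,\beta)^T$, where $a_n$ is its last column, and let $L(t,\beta)$ be the new solution set. It always contains $x'$. Hence minimizers of $d$ on $L(t,\beta)$ stay in the compact set $\{d\le d(x')\}$. As the parameters converge, these minimizers accumulate only at solutions of the limiting system that lie in this set. The same holds for $\Phi$. We choose the parameters in three steps.

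*Step 1: $t=\beta=0$.* The last two columns are equal. Adding together the last two entries of a solution gives a solution of the old system. This does not increase any $\sigma_k$, and it strictly decreases some $\sigma_k$ if both entries are nonzero. The minimizers of $d$ on $L(0,0)$ are therefore exactly $x'$ and $x''=(x_1,\dots,x_{n-1},0,x_n)$.

*Step 2: $t=0$ and $\beta\neq0$ small.* Every minimizer $y$ is close to $x'$ or to $x''$. The first equation is $\tilde w^Ty=\tilde w^Tx'$. Both this equation and $d$ are invariant under exchange of the last two coordinates. By strict convexity, $x'$ is the unique minimizer of $\Phi$ on the hyperplane defined by this equation. Applying (11) to $y$, after the exchange if necessary, shows that $y\in\{x',x''\}$. But $x''$ violates the second equation by $\beta x_n\ne0$. So $x'$ is the unique minimizer of $d$ on $L(0,\beta)$. Fix such a $\beta$.

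*Step 3: $t>0$ small.* Let $z_t$ be the unique minimizer of $\Phi$ on $L(t,\beta)$. As $t\to0$, both $z_t$ and all minimizers of $d$ on $L(t,\beta)$ tend to $x'$.

We claim that $z_t\ne x'$. Otherwise $\tilde w$ would lie in the row space of the new matrix. The first $n$ columns have rank two, so $\tilde w$ would have to equal the first row. This is impossible, since that row ends in $w[n]+t$.

Hence $\Phi(z_t)<\Phi(x')$. Convexity and the first equation give

$$0>\tilde w^T(z_t-x')=-t\,z_t[n+1].$$

So, for small $t$, the entries of $z_t$ are positive and strictly decreasing. By (11), any minimizer $y$ of $d$ on $L(t,\beta)$ satisfies

$$\Phi(y)\le d(y)\le d(z_t)=\Phi(z_t),$$

and therefore $y=z_t$. This completes the induction.

Finally, the matrix has rank two, so systems that converge to the one constructed have solutions that converge to its minimizer. Since $d$ is continuous and coercive, their minimizers converge to that point as well. They therefore eventually have no zero entries. ■
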